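# Range-Efficient Tracking of $F_0$ under Insertions and Deletions in Time $\tilde O(\varepsilon^{-2/3})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much time it takes to keep a $(1\pm\varepsilon)$-estimate of $F_0$ current over a stream of interval insertions and deletions, where multiplicities may become negative. For streams fixed in advance, we give a randomized algorithm with $\tilde O(\varepsilon^{-2})$ space and $\tilde O(\varepsilon^{-2/3})$ worst case time per interval, including the time to report the estimate. If no multiplicity is below a given bound $-B$, a variant takes time $\tilde O(B+1)$. The best earlier time bound that we know of for streams with deletions is $\tilde O(\varepsilon^{-2})$, for $B=0$. The method extends to $F_p$ for every fixed rational $0<p<2$, with time $\tilde O(\varepsilon^{-2/(3+2p)})$. We also show by a reduction that lowering any of these exponents of $1/\varepsilon$ would give a truly subcubic algorithm for online matrix-vector multiplication with additive error $\sqrt n$.

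## 1 Introduction

**Problem.** Let $U=2^L\ge 2$, and let $m=(m_0,\dots,m_{U-1})$ be a vector of multiplicities, initially zero. An *interval update* $(r,c)$ adds the nonzero integer $c$ to $m_j$ for every $j$ in the interval $r$. Insertion is the case $c=1$ and deletion is the case $c=-1$. Multiplicities may be negative. For a vector $f$ put $F_p(f)=\sum_j|f_j|^p$, with $0^0=0$, and write $F_p=F_p(m)$.

An algorithm *$(\varepsilon,\delta)$-tracks* $F_p$ if it outputs a number $Z$ after every update, and $\Pr[|Z-F_p|>\varepsilon F_p]\le\delta$ at each position of each stream fixed in advance. Its *update time* includes the time to output $Z$. Initialization, such as choosing hash functions and clearing tables, is not counted.

The algorithm knows a bound $N$ on $U$, on $1/\varepsilon$ and on the sum of $|c|$ over the stream. We may assume that $N$ exceeds a large constant, and $\tilde O$ hides powers of $\log N$. The machine is a word RAM with $\Theta(\log N)$-bit words that can draw uniform random integers. We state all bounds for $\delta=1/3$. Taking a median of independent copies gives any $\delta$ at the cost of a factor $O(\log\frac1\delta)$.

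**Motivation.** The algorithms of Sun and Poon [17] summarize each stored interval by two numbers, an extreme hash level and the number of elements attaining it. They adjust a running estimate as these summaries change. Their revised algorithm therefore has an estimate ready after every insertion, in polylogarithmic worst case time. Their paper ends by proposing range-efficient estimation with deletions, which has since been shown possible [18]. We ask a question that seems not to have been considered: *what does it cost, as a function of $\varepsilon$, to keep the estimate ready when intervals can also be subtracted?*

Subtraction is how two streams are compared [8]. If one stream of intervals is inserted and another is deleted, then $F_0$ counts the points that they cover a different number of times. Similarly, the earth mover's distance between two multisets of equal size on a line is $F_1$, where a point $x$ of the first multiset inserts $[x,U-1]$ and a point $x$ of the second deletes it.

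**Related works.** For single items the cost is small. Kane, Nelson and Woodruff [12] estimate $F_0$ under deletions with constant update and reporting time, and $F_p$ admits polylogarithmic update time for $0<p<2$ [11]. Estimating $F_0$ already requires $\Omega(\varepsilon^{-2})$ bits in this case, when $\varepsilon\ge U^{-1/2}$ [19].

Range-efficient $F_0$ estimation under insertions was developed in [2,16,17]. With deletions, Tirthapura and Woodruff [18] estimate $F_p$ for $0\le p\le2$, even for rectangles, in space and time polynomial in $1/\varepsilon$ and $\log N$. Bhore, Bringmann, Chan and Wang [4] estimate the volume of a union of convex bodies in fixed dimension in $\tilde O(\varepsilon^{-2})$ expected space and time, where only inserted objects may be deleted.

Without a space limit, segment trees maintain $F_0$ exactly in logarithmic time when multiplicities are nonnegative (see [20]). With arbitrary signs, deciding whether some multiplicity is zero is Langerman's zero prefix sum problem. Henzinger et al. [10] reduce online matrix-vector multiplication (OMv) to it.

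**Results.** All our algorithms use $\tilde O(\varepsilon^{-2})$ space, and their time bounds hold in the worst case.

(1). We track $F_0$ with update time $\tilde O(\varepsilon^{-2/3})$. This is below even the $\varepsilon^{-1}$ that one would expect from a square-root decomposition of a sample of size $\varepsilon^{-2}$.

(2). If all multiplicities are at least $-B$ for a given $B\ge0$, we track $F_0$ with update time $\tilde O(B+1)$. In particular, the time is polylogarithmic when multiplicities are nonnegative.

(3). For fixed rational $0<p<2$, we track $F_p$ with update time $\tilde O(\varepsilon^{-2/(3+2p)})$. For the earth mover's distance on a line this is $\tilde O(\varepsilon^{-2/5})$. We need neither range-summable stable variables nor range counting for highly independent hash functions, the two obstacles named in [17].

(4). For fixed rational $0\le p<2$, any exponent below $2/(3+2p)$ would give a truly subcubic algorithm for OMv with additive error $\sqrt n$. Any exponent below $1/(2+p)$ would give one for exact OMv. These are reductions, not unconditional lower bounds.

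**Table 1.** Time to process an interval and report the new estimate

| Algorithm | Moment | Updates | Time |
|---|---|---|---|
| [17], revised | $F_0$ | insertions | $\tilde O(1)$ |
| [18] | $F_p$, $0\le p\le 2$ | insertions and deletions | $\mathrm{poly}(1/\varepsilon,\log N)$ |
| [4] | $F_0$ | deletions of inserted intervals | $\tilde O(\varepsilon^{-2})$, expected |
| Section 3 | $F_0$ | arbitrary | $\tilde O(\varepsilon^{-2/3})$ |
| Section 3, revised | $F_0$ | all $m_j\ge -B$ | $\tilde O(B+1)$ |
| Section 4 | $F_p$, rational $0<p<2$ | arbitrary | $\tilde O(\varepsilon^{-2/(3+2p)})$ |

## 2 Preliminaries

**Hash functions.** Let $h$ be a function with pairwise independent uniform values in $\{0,1\}$, for example a random affine function over $GF(2)$ of the bits of its argument. The *halving* by $h$ of a vector $x$ of even length is the vector $x'$ with $x'_j=x_{2j+h(j)}$.

The map $j\mapsto 2j+h(j)$ is increasing. An interval update of $x$ therefore induces an interval update of $x'$, possibly empty, and two evaluations of $h$ determine it.

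**Lemma 1.** *For a fixed real vector $x$, the variable $2\sum_jx'_j-\sum_jx_j$ has mean zero and variance at most $2\sum_jx_j^2$.*

*Proof.* It equals $\sum_j(-1)^{h(j)}(x_{2j}-x_{2j+1})$. The signs are uniform and pairwise independent, so the mean is zero and the variance is $\sum_j(x_{2j}-x_{2j+1})^2$. □

Choose independent functions $h_1,\dots,h_L$ of this kind. Put $f^0=m$, and let $f^\ell$ be the halving of $f^{\ell-1}$ by $h_\ell$. We call $f^\ell$ the vector of *level* $\ell$. By Lemma 1, $2^\ell F_p(f^\ell)$ is a martingale in $\ell$ with mean $F_p$.

**Sketches.** The *difference vector* of $f$ is $d_j=f_j-f_{j-1}$, where $f_{-1}=0$. An index $j$ with $d_j\ne0$ is a *step*. A vector $f$ has at most $2F_0(f)$ steps, and an interval update changes at most two entries of $d$.

We use two known sketches. Both apply to integer vectors of length at most $U$ with entries bounded by $N^{O(1)}$, under additions to single entries. For a parameter $s\le N^{O(1)}$, both take $\tilde O(s)$ space, $\tilde O(1)$ time per addition and $\tilde O(s)$ time to decode. Decoding leaves the sketch unchanged. A decoding that exceeds its time or output bound is stopped and counted as a failure. The first sketch is standard (see [9]).

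**Lemma 2.** *There is such a sketch of $d$ that, with probability at least $1-N^{-2}$, returns $d$ if $F_0(d)\le s$ and returns* `DENSE` *otherwise.*

*Proof.* Take a sufficiently large prime $Q=N^{O(1)}$ and a random $\xi\in\mathbb Z_Q$. Call $\sum_jd_j\xi^j \bmod Q$ the fingerprint of $d$, and store it. In each of $O(\log N)$ independent rows, hash the indices pairwise independently into between $2s$ and $4s$ buckets. For its entries, a bucket stores $a=\sum d_j$, $b=\sum jd_j$ and their fingerprint. It proposes the entry $d_{b/a}=a$ if $a\neq0$, $b/a$ is an index, and its fingerprint equals $a\xi^{b/a}$. We return the proposed entries if at most $s$ are distinct and their fingerprint equals that of $d$. Otherwise we return `DENSE`.

A bucket with exactly one nonzero entry proposes it. Any other bucket proposes with probability at most $U/Q$, because $\xi$ must then be a root of a fixed nonzero polynomial of degree less than $U$. The set of nonzero entries that are alone in some bucket does not depend on $\xi$. If this set is incomplete, it passes the last test with probability at most $U/Q$. If $F_0(d)\le s$, each nonzero entry is alone with probability at least $1/2$ in each row. A union bound finishes the proof. □

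Let $x_{-s}$ denote $x$ with its $s$ entries of largest absolute value set to zero.

**Lemma 3 ([7,13]).** *There is such a sketch of $x$ that returns an integer vector $\hat x$ with $O(s)$ nonzero entries, each bounded by $N^{O(1)}$, such that $\|x-\hat x\|_\infty\le\|x_{-s}\|_2/\sqrt s$ with probability at least $1-N^{-2}$.*

Here the heavy hitters algorithm of [13] lists $O(s)$ indices that include all entries exceeding this bound, and CountSketch [7] estimates the listed entries.

## 3 Algorithm for Range-Efficient $F_0$ Tracking

The algorithm has two parts. The first is a data structure `Tree` for an explicitly known vector with few steps. It merges and compresses histograms of values along a binary tree, in the tradition of [3]. The compression is much too coarse to give error $\varepsilon$ by itself. However, every node keeps a record of the error it made, and a query estimates the sum of these errors by sampling nodes. For $F_0$, histograms of size $\sigma$ leave a total error of $\tilde O(F_0/\sigma)$, so about $(\sigma\varepsilon)^{-2}$ samples suffice. The two costs balance at $\sigma=\varepsilon^{-2/3}$. The observation that light values need fewer samples is also used by Chan et al. [6], for a static problem on Hamming distances.

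The second part saves space. Like [4], it keeps a sparse recovery sketch at every level. We sketch the difference vector, so that an interval costs two additions, and we rebuild the trees from the sketches in the background [15].

**Calculating $F_p$ of a vector with few steps.** We describe `Tree` for any $0\le p<2$, since Section 4 uses it again. Let $f$ be an integer vector whose length is a power of two not exceeding $U$. Let $V=N^{O(1)}$ be an upper bound on $2\|f\|_\infty$ at all times.

A *histogram* $C$ is a sorted list of $|C|$ distinct integer values $y\in[-V,V]$ with positive weights $C(y)$. When $p=0$ we also allow the value $\infty$, which is unaffected by shifts and satisfies $|\infty|^0=1$. The cost of $C$ at offset $z$ is
$$\Phi_C(z)=\sum_yC(y)\,|y+z|^p .$$

A *$(\sigma,\eta)$-compression* is a deterministic procedure that takes $C$ with $|C|\le2\sigma$ and returns, in time $\tilde O(|C|)$, a histogram $A$ and a number $\mu\ge0$. With $R=\Phi_C-\Phi_A$, we require the following for all integers $|z|\le V$.

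(i) $|A|\le\min(|C|,\sigma)$, the finite values of $A$ are values of $C$, and the total weight does not increase. The weights gain at most $O(\log N)$ binary digits after the point.

(ii) $|R(z)|\le\mu\le\eta\,\Phi_C(z)$.

(iii) From the data left by the procedure, $R(z)$ can be computed within $\mu/N^2$ in time $\tilde O(1)$.

We nest at most $L$ compressions, so all weights have $\tilde O(1)$ bits.

**Lemma 4.** *For $p=0$ and $2\le\sigma\le N^{O(1)}$ there is a $(\sigma,\frac1{\sigma-1})$-compression.*

*Proof.* Keep the $\sigma-1$ heaviest finite values, and move the weight of all other finite values to $\infty$. Let $\mu$ be the largest weight moved, or $0$ if there is none. Then $|R(z)|$ is the weight moved from the value $-z$. It is at most $\mu$ and is found by binary search. If $\mu>0$, there are $\sigma$ finite values of weight at least $\mu$, and at most one of them is $-z$. Hence $\Phi_C(z)\ge(\sigma-1)\mu$. □

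Consider the binary tree of dyadic intervals of the index set. For a node $v=[a,b]$ let $t_v=\sum_{j\in v}d_j$, and call $o_v=f_{a-1}$ its *offset*. Offsets are not stored. The root has offset $0$. The left and right children $v',v''$ of $v$ have offsets $o_v$ and $o_v+t_{v'}$, so offsets can be computed while descending.

Call $v$ *active* if it is not a leaf and contains a step. A node that is not active has the one-entry histogram $A_v$ with value $t_v$ and weight $|v|$. For such a node,
$$\Phi_{A_v}(o_v)=F_p(f|_v). \tag{1}$$
For an active node, let $C_v$ be the sum of $A_{v'}$ and the histogram obtained from $A_{v''}$ by adding $t_{v'}$ to every value. Then
$$\Phi_{C_v}(o_v)=\Phi_{A_{v'}}(o_{v'})+\Phi_{A_{v''}}(o_{v''}). \tag{2}$$
Every finite value of $C_v$ has the form $f_j-o_v$ with $j\in v$, so it lies in $[-V,V]$. Compressing $C_v$ gives $A_v$, $\mu_v$ and $R_v$.

We store the root, the active nodes and their children, with all these data. Each active node also stores the sum of the numbers $\mu$ in its subtree. Everything stored at $v$ depends only on the entries $d_j$ with $j\in v$.

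**Theorem 1.** *Suppose a $(\sigma,\eta)$-compression with $\eta\le1/L$ is given. If $f$ has $k$ steps, then* `Tree` *uses $\tilde O(k+1)$ space. It processes an interval update in worst case time $\tilde O(\sigma)$. For $\varepsilon\ge1/N$, it returns in time $\tilde O(\sigma+\eta^2/\varepsilon^2)$ an estimate within $\varepsilon F_p(f)$ of $F_p(f)$, with probability at least $1-N^{-2}$.*

*Proof.* If $v$ contains $k_v\ge1$ steps, its subtree has at most $Lk_v$ active nodes. By (i), $|C_v|\le Lk_v+1$. Summing over the nodes of each height gives the space bound. An update changes two entries of $d$, so we recompute two leaf-to-root paths at a cost of $\tilde O(\sigma)$ per node.

Write $F=F_p(f)$. Summing $R_v(o_v)=\Phi_{C_v}(o_v)-\Phi_{A_v}(o_v)$ over the active nodes, and using (1) and (2), gives
$$F=\Phi_{A_{\rm root}}(0)+\sum_{v\text{ active}}R_v(o_v). \tag{3}$$
By (ii), $\Phi_{A_v}(o_v)\le(1+\eta)\Phi_{C_v}(o_v)$. By induction on the height, both $\Phi_{A_v}(o_v)$ and $\Phi_{C_v}(o_v)$ are at most $(1+\eta)^LF_p(f|_v)\le3F_p(f|_v)$. Nodes of equal height are disjoint, so (ii) yields
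$$W:=\sum_{v\text{ active}}\mu_v\le3\eta LF. \tag{4}$$

Evaluate the first term of (3) directly, with relative error $N^{-2}$. If $W=0$, the sum in (3) vanishes. Otherwise descend from the root to draw an active node $v$ with probability $\mu_v/W$, computing $o_v$ on the way. The variable $WR_v(o_v)/\mu_v$ lies in $[-W,W]$, and its mean is the sum in (3).

Average $q=\lceil72(\eta L/\varepsilon)^2\ln(2N^2)\rceil$ independent copies. By Hoeffding's inequality and (4), the average deviates from its mean by more than $\varepsilon F/2$ with probability at most
$$2\exp\big(-q\varepsilon^2F^2/(8W^2)\big)\le N^{-2}.$$
By (iii), the numerical errors total at most $(3F+W)/N^2\le\varepsilon F/2$. □

For $p=0$, take $\sigma=L+1+\lceil\varepsilon^{-2/3}\rceil$ in Lemma 4. Both updates and estimates then cost $\tilde O(\varepsilon^{-2/3})$.

**Algorithm and complexity analysis.** Put $K=2\lceil50/\varepsilon^2\rceil$, and cut the stream into *phases* of $K$ updates. Each level $\ell=0,\dots,L$ has a sketch of the difference vector of $f^\ell$, given by Lemma 2 with $s=8K$. The sketch lags behind the stream, and a buffer holds the updates of the current and previous phases.

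A level may also have a *serving tree*, which represents the current $f^\ell$. In phase 1 every level has one, starting from the zero vector. An update in phase $i$ is handled as follows.

```
1. Translate it into an update for every level, and buffer these.
2. Apply them to the serving trees.
3. At every level, perform the next share of this phase's job:
   (a) Feed the updates of phase i-1 (none if i = 1) to the sketch.
   (b) Decode the sketch. If no vector is returned, end the job.
   (c) Build a new tree for the decoded vector.
   (d) Apply the updates of phase i to the new tree.
4. Let l be the lowest level with a serving tree.
   Output 2^l times its estimate (or 0 if there is no such level).
5. If the phase ends, discard the serving trees.
   The new trees become the serving trees.
```

Parts (a)–(c) are spread evenly over the first $K/2$ updates of the phase. During each of the last $K/2$ updates, part (d) applies two buffered updates, in order of arrival. The new tree is thus up to date when the phase ends. Note that a serving tree comes from the decoding of a vector that is *at most $2K$ updates old*.

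**Theorem 2.** *The algorithm uses $\tilde O(\varepsilon^{-2})$ space and has worst case update time $\tilde O(\varepsilon^{-2/3})$.*

*Proof.* A level holds a sketch, $2K$ buffered updates and at most two trees. A tree starts with at most $8K$ steps and receives at most $2K$ updates, so it has at most $12K$ steps. By Theorem 1 the space is $\tilde O(K)$.

Parts (a) and (b) take time $\tilde O(K)$. Part (c) performs one tree update for each of at most $8K$ steps. Hence each share of the job costs $\tilde O(\sigma)$. Lines 1, 2 and 4 take time $\tilde O(\varepsilon^{-2/3})$. Finally, we build each tree from fixed-size records in its own region of memory, keeping lists as balanced search trees. Line 5 then discards a tree by resetting its allocator. □

**Revised algorithm implementation.** Suppose an integer $B\ge0$ is given such that all multiplicities are at least $-B$. The same bound holds for every $f^\ell$. We now let $A_v$ consist of the $B+1$ *smallest* values of $C_v$ (all of them, if there are fewer), with their weights. The other values are dropped. A tree reports the length of its vector minus the weight of the value $0$ in $A_{\rm root}$. For $B=0$ this is the familiar segment tree that stores a minimum and its number of occurrences.

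**Theorem 3.** *If all entries of $f$ are at least $-B$, the revised tree reports $F_0(f)$ exactly. The revised algorithm uses $\tilde O(\varepsilon^{-2})$ space and has worst case update time $\tilde O(B+1)$.*

*Proof.* We claim that $A_v$ lists the $B+1$ smallest distinct numbers among $f_j-o_v$, $j\in v$, with their exact counts. Indeed, a value of $f$ that is among the $B+1$ smallest in $v$ is also among the $B+1$ smallest in each child where it occurs. The claim follows by induction.

At most $B$ distinct values of $f$ are negative. So if $0$ occurs, it appears at the root with its exact count. Recomputing a node takes time $\tilde O(B+1)$, and the remaining analysis is that of Theorems 1 and 2. □

**Correctness proof.** The next theorem covers both implementations, the revised one under its assumption on $B$. Running them with $\varepsilon/3$ in place of $\varepsilon$ gives results (1) and (2).

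**Theorem 4.** *For $0<\varepsilon<1$, at each position of a stream fixed in advance, $\Pr[|Z-F_0|\le3\varepsilon F_0]\ge2/3$.*

*Proof.* Let $X_\ell=2^\ell F_0(f^\ell)$. Apply Lemma 1 to the indicator vector of the support of $f^\ell$. It shows that $X_{\ell+1}-X_\ell$ has conditional mean zero and conditional variance at most $2^{\ell+1}X_\ell$. Hence $\mathrm{Var}[X_t]\le2^{t+1}F_0$ for every $t$.

Let $t$ be the least level with $F_0\le2^tK$. If $t\ge1$, then $2^t<2F_0/K$, and Kolmogorov's inequality for martingales gives
$$\Pr\Big[\max_{\ell\le t}|X_\ell-F_0|>\varepsilon F_0\Big]\le\frac{2^{t+1}}{\varepsilon^2F_0}\le\frac4{\varepsilon^2K}\le\frac1{25}. \tag{5}$$
If $t=0$, this probability is zero.

Suppose that the event in (5) does not occur, and that the decodings made for the current phase were all correct. Then $F_0(f^t)\le2K$, so $f^t$ has at most $4K$ steps. The version of $f^t$ that was decoded is at most $2K$ updates old, so it had at most $8K$ steps. Level $t$ therefore has a serving tree, and line 4 selects a level $\ell\le t$.

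The selected tree represents $f^\ell$. Except with probability $N^{-2}$, the output is within $\varepsilon X_\ell$ of $X_\ell$, and hence within $3\varepsilon F_0$ of $F_0$. The total failure probability is at most $1/25+(L+2)/N^2<1/3$. □

## 4 Extension: Frequency Moments $F_p$ for $0<p<2$

Fix a rational $0<p<2$. Hidden constants may depend on $p$. We repeatedly use the inequality
$$|a_1+\dots+a_t|^p\le t\,(|a_1|^p+\dots+|a_t|^p). \tag{6}$$
We need a new compression, and a substitute for exact sparse recovery.

**Compressing a histogram.** We split the values into groups and preserve the low moments of each group. For integer $p$, Li, Lin and Woodruff [14] use this method to build subspace sketches. Here we also need to evaluate the error quickly.

**Lemma 5.** *For every integer $1\le k\le N$ there is a $(\sigma,\eta)$-compression with $\sigma=O(k\log^2N)$ and $\eta=O(k^{-1-p}\log N)$.*

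*Proof.* Let $y^*$ be a weighted median of $C$, and put $\varphi=\Phi_C(-y^*)$. If $\varphi=0$, return $A=C$ and $\mu=0$. For any $z$, at least half of the total weight lies on values $y$ with $|y+z|\ge|y^*+z|$. Thus $\sum_yC(y)|y^*+z|^p\le2\Phi_C(z)$, and (6) gives
$$\varphi\le6\,\Phi_C(z). \tag{7}$$
Put $\theta=\varphi k^{-1-p}$.

*Groups.* The value $y^*$ forms a group by itself. Divide the other values into $O(\log N)$ shells, of the form $2^i\le y-y^*<2^{i+1}$ or $2^i\le y^*-y<2^{i+1}$. A shell of weight $M$ satisfies $M2^{ip}\le\varphi$.

Cut each nonempty shell into $k$ cells of length $2^i/k$. Cut each cell greedily into maximal runs of consecutive values, where a run is either a single value or has weight at most $M/k$. Two consecutive runs in a cell together weigh more than $M/k$, so the shell has at most $3k$ runs. Finally, cut after every $\lceil|C|/k\rceil$-th value of $C$.

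This gives $O(k\log N)$ groups with disjoint spans, each with at most $\lceil|C|/k\rceil$ values. Groups with one value are copied to $A$. Every other group has a weight $\omega$ and a width $w\ge1$ (its largest value minus its smallest) with
$$\omega\le\omega w^p\le(M/k)(2^i/k)^p\le\theta. \tag{8}$$

*Reduction.* Let $r=\Theta(\log N)$ and let $\gamma$ be a constant, both fixed below. By Carathéodory's theorem, we can give nonnegative weights to at most $r$ values of a group so that its moments of orders $0,\dots,r-1$ are preserved. Round these weights down to multiples of the largest power of two not exceeding $\omega N^{-\gamma}$, and put the values of positive weight in $A$.

Now (i) holds with $\sigma=O(kr\log N)$. Since $|C|\le2\sigma$, each group has $\tilde O(1)$ values. Its new weights are therefore found by exact linear algebra in time $\tilde O(1)$.

*Error.* Fix $z$. For a group with more than one value, let $D$ be the distance from $-z$ to its span. Call the group *near* if $D\le2w$, and *far* otherwise.

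On a far group, $|y+z|=D+t$, where $t\in[0,w]$ is an affine function of $y$. By Taylor's theorem, $(D+t)^p$ differs from a polynomial of degree less than $r$ by at most
$$\Big|\binom pr\Big|D^{p-r}w^r\le 8\cdot2^{-r}w^p.$$
Before rounding, the polynomial has the same weighted sum under the old and new weights. By (8), the group's contribution to $R(z)$ has absolute value at most $16\cdot2^{-r}\theta+rN^{-\gamma}(2V)^p\theta$. Choose $r$ and $\gamma$ so that all far groups together contribute at most $\theta/N^3$.

For a near group, both the old and the new cost lie in $[0,\omega(3w)^p]$, so they differ by at most $9\theta$. Its span either contains $-z$, or contains points at all distances from $D\ge1$ to $3D/2$ on one side of $-z$. Hence it contains one of the points $-z$ and $-z\pm(3/2)^i$, where $i\ge0$ and $(3/2)^i\le2V$. So there are $O(\log N)$ near groups, and binary searches for these points find them all.

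It follows that $|R(z)|\le\gamma'\theta\log N$ for a constant $\gamma'\ge1$. Let $\mu$ be a power of two between this bound and four times this bound. Then (7) gives (ii). Evaluating only the near groups, to sufficient precision, gives (iii). □

Apply Theorem 1 with $k=\lceil\varepsilon^{-2/(3+2p)}\rceil+\Theta(\log^2N)$, where the second term ensures $\eta\le1/L$. Updates and estimates of `Tree` then take time
$$\tilde O\big(k+\varepsilon^{-2}k^{-2-2p}\big)=\tilde O\big(\varepsilon^{-2/(3+2p)}\big). \tag{9}$$

**Recovering an approximation with few steps.** The updates that follow a decoding may cancel most of the vector. The decoding error must therefore be small compared with the later vector, which is called $g$ below.

**Lemma 6.** *For $1\le s\le N^{O(1)}$ there is a sketch of a vector $f$ under interval updates, with $\tilde O(s)$ space, $\tilde O(1)$ time per update and $\tilde O(s)$ decoding time. It returns an integer vector $\hat f$ with $\tilde O(s)$ steps and entries bounded by $N^{O(1)}$. If a fixed vector $g$ differs from $f$ by at most $s$ interval updates, then with probability at least $1-\frac1{100L}$,*
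$$F_p(f-\hat f)\le\lambda F_p(g)\qquad\text{and}\qquad\|f-\hat f\|_\infty^p\le\lambda F_p(g)/s, \tag{10}$$
*where $1\le\lambda=O(L^3)$.*

*Proof.* Using new independent hash functions, halve $f=f^{(0)}$ repeatedly to obtain $f^{(1)},\dots,f^{(b)}$, where $b\le L$ and $f^{(b)}$ has length one. Define the *detail vectors* by $x^{(b)}=f^{(b)}$ and
$$x^{(i)}_j=f^{(i)}_j-f^{(i+1)}_{\lfloor j/2\rfloor}\qquad(i<b).$$
Then $f_j=\sum_ix^{(i)}_{\lfloor j/2^i\rfloor}$. In each pair $\{2j,2j+1\}$, one detail is zero and the other is $\pm(f^{(i)}_{2j}-f^{(i)}_{2j+1})$. An interval splits at most two pairs, so an update changes at most two entries of each $x^{(i)}$, by known amounts.

Keep the sketch of Lemma 3, with parameter $4s$, for each $x^{(i)}$. Return $\hat f_j=\sum_i\hat x^{(i)}_{\lfloor j/2^i\rfloor}$, which is a sum of $\tilde O(s)$ interval updates.

Let $g^{(i)}$ and $y^{(i)}$ be the halvings and details of $g$ under the same hash functions, and put $T_i=F_p(y^{(i)})$. By (6), $T_i\le2F_p(g^{(i)})$, so $\mathrm E[2^iT_i]\le2F_p(g)$. By Markov's inequality, with probability at least $1-\frac1{200L}$,
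$$\sum_i2^iT_i\le400L(L+1)F_p(g). \tag{11}$$
Assume that (11) holds and that all the sketches succeed. This has probability at least $1-\frac1{100L}$.

Fix $i$, and write $x=x^{(i)}$ and $T=T_i$. Since $x$ and $y^{(i)}$ differ in at most $2s$ entries, $F_p(x_{-2s})\le T$. Every entry of $x_{-4s}$ thus has absolute value at most $\tau=(T/2s)^{1/p}$, and
$$\|x_{-4s}\|_2^2\le T\tau^{2-p}=2s\tau^2.$$
Lemma 3 gives $\|x-\hat x\|_\infty\le\tau$. The support of $\hat x$ and the $2s$ largest entries of $x$ occupy $O(s)$ positions. These contribute $O(s)\tau^p=O(T)$ to $F_p(x-\hat x)$, and the other positions contribute at most $T$. By (6),
$$F_p(f-\hat f)\le(L+1)\sum_i2^i\,O(T_i),\qquad\|f-\hat f\|_\infty^p\le(L+1)\sum_i\frac{T_i}{2s}.$$
Together with (11), this proves (10). □

**Algorithm and analysis.** We combine the levels by a telescoping sum, following the recursive sketches of Braverman and Ostrovsky [5].

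**Theorem 5.** *For every fixed rational $0<p<2$, there is an algorithm that $(\varepsilon,1/3)$-tracks $F_p$ under arbitrary interval updates, with $\tilde O(\varepsilon^{-2})$ space and worst case update time $\tilde O(\varepsilon^{-2/(3+2p)})$.*

*Proof.* Let $s=\Theta(\lambda^2L^3/\varepsilon^2)$ be a multiple of four, with a sufficiently large constant. Use the schedule of Section 3 with phase length $K=s/2$, and with an independent sketch from Lemma 6 at every level $\ell<L$. Keep the single number $f^L$ exactly.

Let $u^\ell$ be the vector decoded at level $\ell$ plus all later updates of $f^\ell$. In phase 1, $u^\ell=f^\ell$. Let $\bar u^\ell$ be the halving of $u^\ell$ by $h_{\ell+1}$. Both are sums of $\tilde O(s)$ known interval updates, and the level has a serving tree for each. The trees use accuracy $\varepsilon'=\varepsilon/(2400\lambda L)$, and we enlarge $N$ if necessary so that $\varepsilon'\ge1/N$. The output $Z$ is obtained by substituting their estimates into
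$$Z^*=2^LF_p(f^L)+\sum_{\ell<L}2^\ell\big(F_p(u^\ell)-2F_p(\bar u^\ell)\big).$$
The space and time bounds follow from (9), as in Theorem 2.

For correctness, fix a position in the stream and compare $Z^*$ with the identity
$$F_p=2^LF_p(f^L)+\sum_{\ell<L}2^\ell\big(F_p(f^\ell)-2F_p(f^{\ell+1})\big).$$
Put $Y_\ell=F_p(f^\ell)$. By Markov's inequality, with probability at least $0.99$,
$$\sum_{\ell<L}2^\ell Y_\ell\le100LF_p. \tag{12}$$

Fix $\ell<L$ and condition on $h_1,\dots,h_\ell$. The vector $f^\ell-u^\ell$ equals the decoding error, and the decoded vector is at most $s$ updates old. Apply Lemma 6 with the current $f^\ell$ as $g$. Except with probability $\frac1{100L}$,
$$\|f^\ell-u^\ell\|_\infty^p\le\lambda Y_\ell/s\qquad\text{and}\qquad F_p(u^\ell)\le2(1+\lambda)Y_\ell\le4\lambda Y_\ell. \tag{13}$$

For $0\le t\le1$ we have $0\le1-(1-t)^p\le2t\le2t^{p/2}$. By scaling, all real $a,b$ satisfy
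$$(|a|^p-|b|^p)^2\le4|a-b|^p\max(|a|,|b|)^p.$$
Put $x_j=|f^\ell_j|^p-|u^\ell_j|^p$. Under (13) we obtain $\sum_jx_j^2\le20\lambda^2Y_\ell^2/s$.

Level $\ell$ contributes $2^\ell(2\sum_jx'_j-\sum_jx_j)$ to $Z^*-F_p$, where $x'$ is the halving of $x$ by $h_{\ell+1}$. Neither $x$ nor the event (13) depends on $h_{\ell+1}$. By Lemma 1 and Chebyshev's inequality, except with a further probability $\frac1{100L}$, this contribution has absolute value at most $2^\ell\lambda Y_\ell\sqrt{4000L/s}$. Summing over the levels and using (12),
$$|Z^*-F_p|\le100L\lambda\sqrt{4000L/s}\;F_p\le\varepsilon F_p/2.$$

Finally, $F_p(\bar u^\ell)\le F_p(u^\ell)$. If all $2L$ tree estimates succeed, then (12) and (13) give
$$|Z-Z^*|\le\varepsilon'\sum_{\ell<L}2^\ell\cdot12\lambda Y_\ell\le\varepsilon F_p/2.$$
The total failure probability is at most $0.03+2L/N^2<1/3$. □

If estimates are wanted only on request, the histograms can be smaller. For $1\le k\le\varepsilon^{-2/(3+2p)}$, the same proofs give time $\tilde O(k)$ per interval and $\tilde O(\varepsilon^{-2}k^{-2-2p})$ per estimate. This includes $p=0$.

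## 5 Reduction from Online Matrix-Vector Multiplication

In *OMv with additive error $\Delta$*, we receive a matrix $M\in\{0,1\}^{n\times n}$ and then $n$ vectors $u\in\{0,1\}^n$, fixed in advance but revealed one at a time. Before seeing the next vector, we must output every entry of the integer product $Mu$ within $\Delta$. Direct computation takes total time $O(n^3)$. Sampling columns takes time $\tilde O(n^2+n^4/\Delta^2)$, which saves nothing at $\Delta=\sqrt n$.

For exact $F_0$, the reduction below is in the spirit of the one for zero prefix sums in [10]. We extend it to all $p<2$ and keep track of the error.

**Theorem 6.** *Fix a rational $0\le p<2$, and let $\varepsilon\ge n^{-O(1)}$. Suppose that an algorithm, using any amount of space, $(\varepsilon,1/3)$-tracks $F_p$ with amortized update time $T\ge1$ on streams of $O(n^2)$ insertions and deletions with $U=O(n^2)$ and all $|m_j|=O(n)$. Then OMv with additive error $O(\varepsilon n^{2+p})$ can be solved with probability at least $2/3$ in total time $\tilde O(n^2T)$, apart from initializing $O(\log n)$ copies of the algorithm.*

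*Proof.* Consider the fourth difference
$$\kappa(x)=|x-2|^p-4|x-1|^p+6|x|^p-4|x+1|^p+|x+2|^p.$$
We have $\kappa(0)=2^{p+1}-8\ne0$, and $|\kappa(x)|=O(|x|^{p-4})$ for $|x|\ge3$. So there is an integer constant $D\ge3$ with
$$\sum_{y\in\mathbb Z\setminus\{0\}}|\kappa(Dy)|\le|\kappa(0)|/2. \tag{14}$$

Divide the first $n^2$ positions into $n$ consecutive blocks of length $n$. Give the $i$th position of block $k$ the multiplicity $D(3i+1-M_{ik})$, for $1\le i,k\le n$. This takes $O(n^2)$ insertions: $3D$ for each suffix of each block, and $D$ for each zero of $M$.

When $u$ arrives, insert $D$ copies of block $k$ for every $k$ with $u_k=0$. Let $H(y)$ be the number of positions that now have multiplicity $Dy$, for $3\le y\le3n+2$. Position $i$ of block $k$ has $y=3i+(1-M_{ik})+(1-u_k)$. Hence
$$H(3i)=(Mu)_i.$$

Next delete the interval of all $n^2$ positions $D(3n+3)$ times. After $t$ deletions, the moment is
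$$\Psi(t)=\sum_yH(y)|Dy-t|^p=O(n^{2+p}).$$
Record the estimate after each deletion, and then undo all updates made for $u$. This uses $O(n)$ updates per vector. With the median of $O(\log n)$ copies, the estimates for all vectors are simultaneously within $O(\varepsilon n^{2+p})$, with probability at least $2/3$.

For $3\le x\le3n+2$, the fourth central difference of $\Psi$ at $Dx$ equals $\sum_y\kappa(D(y-x))H(y)$. These equations form a Toeplitz system for $H$. By (14), its matrix is $\kappa(0)(I-E)$, where every row of $E$ has absolute sum at most $1/2$. Its inverse therefore multiplies the maximum error by at most $2/|\kappa(0)|$.

Summing $O(\log n)$ terms of the series $I+E+E^2+\cdots$, by fast convolution with $O(\log n)$ bits of precision, solves the system to inverse polynomial accuracy in time $\tilde O(n)$. We obtain every $H(3i)$ within $O(\varepsilon n^{2+p})$. □

Suppose now that $F_p$ can be tracked with update time $\tilde O(\varepsilon^{-\alpha})$ for all $\varepsilon$.

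- Let $\varepsilon$ be a small constant times $n^{-3/2-p}$. Theorem 6 gives error $\sqrt n$ in time $\tilde O(n^{2+\alpha(3+2p)/2})$. This is truly subcubic precisely when $\alpha<2/(3+2p)$, which is the exponent of our algorithms.
- Let $\varepsilon$ be a small constant times $n^{-2-p}$. Rounding gives exact products in time $\tilde O(n^{2+\alpha(2+p)})$. This is truly subcubic when $\alpha<1/(2+p)$. Polylogarithmic update time, as in [17], would multiply two $n\times n$ zero-one matrices online in time $\tilde O(n^2)$ after initialization.

The streams in the proof have $B=O(n)$. So a bound $\tilde O((B+1)^{1-\gamma})$ in Theorem 3, valid for all $\varepsilon$ and some constant $\gamma>0$, would also make exact OMv truly subcubic.

The OMv conjecture [10] asserts that exact OMv has no truly subcubic algorithm, even after polynomial preprocessing. None of our theorems assumes it, and related conjectures on 3SUM and shortest paths have recently been refuted [1]. We also do not know whether OMv with error $\sqrt n$ is as hard as the exact problem.

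## 6 Further Work

Three questions remain. (1) Is there a converse to Theorem 6, turning faster approximate matrix-vector multiplication into faster tracking? Interval updates can shift the values of the blocks in more ways than our reduction uses. (2) The updates of `Tree` are deterministic and its estimates use fresh randomness, so Theorem 1 also holds when the updates depend on earlier outputs. Our analysis of the sketches does not cover such streams. What update time is possible for them in small space? (3) What are the corresponding exponents for rectangles? Our trees rely on the fact that an interval update only shifts the values at every node outside two paths, and this fails in the plane.
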